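# Exact Sparse Likelihood Decoding in 1-bit Compressive Sensing Is NP-Hard for Gaussian Matrices and Worst-Case Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani, Boufounos and Raj decode 1-bit measurements by approximately minimizing a probit loss over the $s$-sparse vectors of the unit ball. We show that finding the exact minimizer for every signal is NP-hard under randomized reductions, even when the $m\times n$ matrix is i.i.d. Gaussian and the measurements are noise-free. The result holds for $m\ge s^{3/2+\gamma}$ and $n\ge2s$, both polynomial in $s$, where $\gamma>0$ is any small constant. It extends to a class of smooth convex losses that includes the logistic loss. For $m\ge s^2$ it is hard even to come within $s^{-\gamma}\sqrt{s/m}$ of the minimizer, while a closed-form estimate comes within $\sqrt{s/m}$ up to logarithms. The hard signals depend on the matrix, and for $m\ge s^7$ we show that they must.

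## I. Introduction

In 1-bit Compressive Sensing (CS), a sparse signal is reconstructed from the signs of its linear measurements [2]. Bahmani, Boufounos and Raj [1] proposed an estimator that minimizes a probit loss under a sparsity constraint and a norm constraint. They suspected that it is intractable and approximated it by a variant of Gradient Support Pursuit (GraSP) [3]. Under a curvature condition, their guarantee bounds the distance to any feasible point by a decaying term plus a floor proportional to the restricted gradient at that point. The floor is in general positive even at the exact minimizer. They also showed that the analogous problem for the linear loss of Plan and Vershynin [4] has a closed-form solution.

Later methods have a similar floor [5], or match the optimal objective value by using more nonzero entries [6]. Known lower bounds do not say whether such concessions are needed for Gaussian matrices. The hardness results of [7]–[9], and the recent condition-number barrier of [10], use specially constructed matrices. For Gaussian matrices there is geometric evidence of hardness when measurements are scarce [11]. There are also reductions from lattice problems, for ill-conditioned or unidentifiable regression [12] and for adversarial labels [13]. We know of no earlier NP-hardness result with an i.i.d. Gaussian matrix, uncorrupted measurements, and enough of them to make the signal easy to estimate.

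In this paper we prove such a result. It limits both contributions of [1]. Unless NP = RP, no efficient algorithm removes the floor for all signals, and the exact solvability of the linear loss extends to no loss in our class. The difficulty lies in computing the estimator, since the signal itself can be recovered efficiently to accuracy $\tilde O(s/m)$ [14].

Section II formulates the problem. Section III gives a reduction that leaves the matrix Gaussian and encodes a graph in the signal. Its use of fresh columns at decreasing scales follows the perceptron algorithm of Kim and Roche [15], and Lemma 1 is a Gaussian conditioning argument of the kind used in [16]. Encoding a graph in a quadratic form near the identity is standard. Section IV states the results, which are proved in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $[v]_k$ for a best $k$-term approximation. For an index set $\mathcal S$, $\mathbb R^{\mathcal S}$ is its coordinate subspace, $\mathbf 1_{\mathcal S}$ its indicator vector, and a subscript $\mathcal S$ denotes restriction. The standard normal variable $Z$ has density $\phi$ and distribution function $\Phi$, and $\operatorname{sgn}0=1$. Constants depend only on the loss and on $\gamma$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le C(\log m)^CY$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $s\to\infty$. The concentration inequalities we use are standard [18].

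## II. Problem Formulation

Fix $0<\gamma<1/8$. Let $m$ and $n$ be efficiently computable functions of $s$ with
$$s^{3/2+\gamma}\le m\le s^{1/\gamma},\qquad 2s\le n\le s^{1/\gamma},\tag{1}$$
and put
$$\tau=\sqrt{s/m},\qquad \tau_0=\min\{\tau,s^{-1/2}\}.$$
The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. standard normal entries and rows $a_i$. A unit $s$-sparse signal $x^\star$ is observed through $y=\operatorname{sgn}(Ax^\star)$. The decoding problem is
$$\min_x\ f_y(x):=\frac1m\sum_{i=1}^m\ell\big(y_i\langle a_i,x\rangle\big)\quad\text{s.t. }\|x\|_0\le s,\ \|x\|\le1.\tag{2}$$
The estimator of [1] uses $\ell=-\log\Phi$. For $\ell(u)=-u$, the solution found in [1] is
$$x_{\rm PV}=[A^{\mathsf T}y]_s\big/\big\|[A^{\mathsf T}y]_s\big\|.$$

We call $\ell$ *admissible* if:

- it is convex, nonincreasing, and not affine on $[0,\infty)$;
- it has bounded continuous derivatives of orders two to four;
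- $\ell$ and $\ell'$ can be evaluated in polynomial time.

The logistic loss is admissible. So is the probit loss: the derivatives of $\log\Phi(u)+u^2/2$ are the cumulants of $\mathcal N(u,1)$ conditioned to be positive, and this law is log-concave with variance at most one.

An admissible loss has $\ell'(0)<0$, and hence
$$\nu:=-\mathbb E\,|Z|\,\ell'(|Z|)>0.$$
It cannot be quadratic on $[0,\infty)$. We may therefore fix a compact interval $\mathcal I\subset(0,\infty)$ with distinct rational endpoints, and a sign $\varsigma$, such that $\varsigma\ell'''>0$ on $\mathcal I$.

## III. Algorithm

We reduce from the NP-complete problem of deciding whether a graph on $N$ vertices has an independent set of size $k\le N$ [17]. Set $s=N^{\lceil50/\gamma\rceil}$. Every factor hidden by $\lesssim$ is then $N^{o(1)}$, and (1) gives
$$\tau\le N^{-50},\qquad \tau^2\le N^{-50}\tau_0,\qquad m^{-1/2}\le N^{-50}\tau_0.\tag{3}$$

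Choose disjoint coordinate sets $\mathcal S$ and $\mathcal B$ of sizes $s-k$ and $N$, and identify $\mathcal B$ with the vertices. Let $M$ be the adjacency matrix, extended by zeros, and let $B=A_{\mathcal B}$ have rows $b_i$. The signal will be supported on $\mathcal S$, which leaves the decoder $k$ coordinates to choose.

For nonzero $x\in\mathbb R^{\mathcal S}$ and $y=\operatorname{sgn}(Ax)$, let $\hat x$ minimize $f_y$ over the unit ball of $\mathbb R^{\mathcal S}$, and define
$$h(x)=\nabla_{\mathcal B}f_y(\hat x).$$
The first stage of the algorithm writes $M$ into the Hessian on $\mathcal B$. The later stages make the entries of $h$ nearly equal, so that the Hessian decides which $k$ coordinates are best. Each stage uses the following device.

**Lemma 1.** *Let $W\in\mathbb R^{m\times D}$ be standard Gaussian, with $D\ge2$, and fix $z\in\mathbb R^m$. From $W$, $z$ and one auxiliary normal variable, one can compute a unit vector $v$ with the following property. There is a vector $g\sim\mathcal N(0,I_m)$ such that, if $\|z\|\le\sqrt D/2$, then $Wv=z+g$ with probability at least $1-Ce^{-cD}$.*

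The scales are
$$\rho_1=N^{-12},\qquad \rho_t=N^{-14-2t}\quad(t\ge2),\qquad \alpha=N^{-20}\tau_0,$$
$$\lambda_t=\min\Big\{\frac{\tau}{N\sqrt{\rho_t}},\,N^{-4}\Big\},\qquad \epsilon_t=\rho_t\lambda_t.$$
Thus $\epsilon_2=N^{-10}\tau$, and $\epsilon_t/N^2\le\epsilon_{t+1}\le\epsilon_t/N$ for $t\ge2$. Let $T$ be the last index with $\epsilon_T\ge N^{-40}\tau\tau_0$. Then $2\le T=O(1)$.

Put $x^{(0)}=\mathbf 1_{\mathcal S}/\sqrt{s-k}$ and $D=\lfloor(s-k-1)/T\rfloor$. Let $V_1,\dots,V_T$ be orthonormal basis matrices of $D$-dimensional subspaces of $\mathbb R^{\mathcal S}$, orthogonal to each other and to $x^{(0)}$. Let $\Omega$ be the set of points of $N^{-5}\mathbb Z^N$ in the unit ball. Finally, define
$$q(b)=N^{-2}\sum_{\text{edges }\{j,l\}}\operatorname{sgn}(b_jb_l),\qquad \Psi(u)=2\Phi(u)-1-\operatorname{sgn}u,\qquad c_1=\tfrac2\pi(2\Phi(1)-1).$$

> **Algorithm 1: Encoding a graph in the signal**
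>
> Draw $A$. For $t=1,\dots,T$:
>
> 1. Set $u=Ax^{(t-1)}$.
> 2. If $t=1$, set $z_i=\varsigma(\tau/N)\,\mathbb 1(u_i\in\mathcal I)\,q(b_i)$.
> 3. If $t\ge2$, compute $d_t=\frac1m\sum_i\Psi(u_i/\rho_t)\,b_i$. Choose $\omega_t\in\Omega$ within $N^{-4}$ of
> $$-\frac1{c_1\epsilon_t}\Big(\frac{h(x^{(t-1)})+\alpha\mathbf 1}{\ell'(0)}+d_t\Big),$$
> or $\omega_t=0$ if there is no such point. Set $z_i=\lambda_t\|\omega_t\|\,\mathbb 1(|u_i|\le\rho_t)\operatorname{sgn}\langle\omega_t,b_i\rangle$.
> 4. Obtain $v$ from Lemma 1 with $W=AV_t$, and set $x^{(t)}=x^{(t-1)}+\rho_tV_tv$.
>
> Draw an independent uniform rotation $O$ of $\mathbb R^{\mathcal S}$ that fixes $x^{(0)}$, extended by the identity. Return the matrix $AO^{\mathsf T}$ and the signal $Ox^{(T)}/\|x^{(T)}\|$.

## IV. Accuracy Limits

Throughout this section, $\ell$ is admissible and (1) holds.

**Theorem 1.** *The matrix returned by Algorithm 1 is exactly standard Gaussian. For every input graph, w.h.p. every solution of the resulting problem (2) has support $\mathcal S\cup\mathcal K$, where $\mathcal K$ spans the fewest edges among the $k$-subsets of $\mathcal B$. The entries on $\mathcal K$ are at least $c\alpha$.*

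We apply this to algorithms with the usual uniform guarantee of CS, in which one matrix serves all signals. Algorithms read real inputs digit by digit.

**Definition 1 (Uniform solver).** A randomized polynomial-time algorithm is a *uniform $r$-solver* if the following holds for all large $s$, with probability at least $\gamma$ over $A$. For every unit $s$-sparse $x^\star$, given $s$, $A$ and $\operatorname{sgn}(Ax^\star)$, it returns with probability at least $1/2$ a vector within distance $r$ of a solution of (2).

**Theorem 2.** *If a uniform $s^{-\gamma}\tau_0$-solver exists, then* NP = RP. *The same holds if the algorithm instead returns the support of a solution.*

The next theorem shows how far Theorem 2 can be strengthened. Part (a) is a bound of a standard type, included for comparison.

**Theorem 3.**

*(a) W.h.p., for all unit $s$-sparse $x^\star$, the vector $x_{\rm PV}$ is within $\tilde O(\tau)$ of every solution of (2).*

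*(b) Suppose that $m\ge s^7$ and that $x^\star$ is independent of $A$. Let $\beta=\mathbb E\,\ell''(|Z|)$. Then w.h.p. every solution of (2) has the same support as $[\beta x_{\rm PV}-\nabla f_y(x_{\rm PV})]_s$.*

For $m\ge s^2$ we have $\tau_0=\tau$, and $\gamma$ may be taken arbitrarily small. In that range, unless NP = RP, no efficient algorithm improves the uniform bound in (a) by any power of $s$.

## V. Conclusion

Under (1), the intractability suspected in [1] holds for Gaussian matrices and noise-free measurements, provided that the decoder must handle every signal. For $m\ge s^2$, the best efficiently attainable distance to the estimator is $\sqrt{s/m}$, up to an arbitrarily small power of $s$, unless NP = RP. We have not proved hardness for $m\le s^{3/2}$, for signals independent of the matrix, or under independent additive noise.

## Appendix A: Proofs

**Proof of Lemma 1.** Let $\xi=z/\|z\|$, or any unit vector if $z=0$, and let $Z$ be the auxiliary variable. If $\|W^{\mathsf T}\xi\|\ge\big|\|z\|+Z\big|$, choose a unit $v$ with
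$$\langle W^{\mathsf T}\xi,v\rangle=\|z\|+Z$$
in the plane of $W^{\mathsf T}\xi$ and the first basis vector. Otherwise take a fixed $v$. When $\|z\|\le\sqrt D/2$, the second case has probability at most $Ce^{-cD}$.

The matrix $(I-\xi\xi^{\mathsf T})W$ is independent of $(W^{\mathsf T}\xi,Z)$. Hence $g=(I-\xi\xi^{\mathsf T})Wv+Z\xi$ is standard normal, and in the first case $Wv=z+g$. ∎

Because the signal depends on $A$, we need uniform estimates.

**Lemma 2.** *The following hold w.h.p.*

*(a) The entries of $A$ are $\tilde O(1)$. Every submatrix with $p$ rows and at most $3s$ columns has norm $\tilde O(\sqrt p+\sqrt s)$.*

*(b) For every unit $s$-sparse $x$, with $y=\operatorname{sgn}(Ax)$, we have $\|[\nabla f_y(x)+\nu x]_{2s}\|\lesssim\tau$. Every feasible $x'$ with $f_y(x')\le f_y(x)$ satisfies $\|x'-x\|\lesssim\tau$. Both statements also hold for $\ell(u)=-u$.*

*(c) Let $y,y'$ be any sign vectors produced by $\mathbb R^{\mathcal S}$. Let $u=Ap$ and $u'=Ap'$ for any $p,p'\in\mathbb R^{\mathcal S}$ of norm at most 2. Let $c\in\mathbb R^m$ have entries of one of the forms*
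$$y_i'\ell'(y_i'u_i')-y_i\ell'(y_iu_i)-\ell'(0)(y_i'-y_i),\qquad \ell''(y_i'u_i')-\ell''(y_iu_i),\qquad \ell''(y_iu_i)\,u_i'.$$
*Then, for all $j,l\notin\mathcal S$,*
$$\Big|\sum_ic_ia_{ij}\Big|+\Big|\sum_ic_i(a_{ij}a_{il}-I_{jl})\Big|\lesssim\sqrt s\,\|c\|+m^{-2}.$$

*Proof.* (a) A $p\times p'$ Gaussian matrix has norm above $\sqrt p+\sqrt{p'}+r$ with probability at most $e^{-r^2/2}$. Take a union bound over submatrices.

(b) On each support, take an $m^{-3}$-net of the unit sphere. There are $e^{O(s\log m)}$ net points in all. At a net point $x$, the summands of $\nabla f_y(x)$ have mean $-\nu x$. They are subgaussian because $\ell'$ is bounded on $[0,\infty)$. A union bound, also over a net of $2s$-sparse directions, proves the first claim on the net.

At a net point, the probability that at least $p$ rows have $|\langle a_i,x\rangle|\le m^{-2}$ is at most $m^{-p}$. So every net point has $O(s)$ such rows, and only these can change sign in passing to a neighboring point. The weights $y_i\ell'(|\langle a_i,x\rangle|)$ therefore change by $\tilde O(\sqrt s)$ in norm. By (a), the restricted gradient changes by $\tilde O(\tau)$.

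For the second claim, use convexity and $\langle x,x-x'\rangle\ge\frac12\|x-x'\|^2$:
$$0\ge f_y(x')-f_y(x)\ge\tfrac\nu2\|x'-x\|^2-\tilde O(\tau)\|x'-x\|.$$

(c) Condition on $A_{\mathcal S}$. By the Sauer–Shelah lemma there are at most $(m+1)^s$ sign vectors. For fixed signs, $c$ is Lipschitz in $(p,p')$ with a polynomial constant. The possible vectors $c$ thus have an $m^{-4}$-net of size $e^{O(s\log m)}$.

Clip the centered variables $a_{ij}$ and $a_{ij}a_{il}-I_{jl}$ at $\pm\log^2m$. W.h.p. this changes none of them, and it shifts their means by a superpolynomially small amount. Hoeffding's inequality and a union bound finish the proof. ∎

We work on this event from now on. By (a), $\nabla_{\mathcal S}f_y$ is $\tilde O(1)$-Lipschitz on $\mathbb R^{\mathcal S}$. By (b), its norm at $\hat x$ is then $\nu+o(1)$, so the ball constraint is active. Consequently
$$\big\|\hat x-x/\|x\|\big\|\lesssim\tau,\qquad\|\hat x\|=1,\qquad\nabla_{\mathcal S}f_y(\hat x)=-\hat\nu\hat x,\qquad\hat\nu=\nu+o(1).\tag{4}$$
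In particular, $f_y(x')-f_y(\hat x)\ge\frac{\hat\nu}2\|x'-\hat x\|^2$ on the unit ball of $\mathbb R^{\mathcal S}$. So $\hat x$ is unique, and projected gradient descent computes $\hat x$ and $h(x)$ to any inverse polynomial accuracy in polynomial time.

The next lemma says that a small move of the signal affects $h$ mainly through the signs it flips.

**Lemma 3.** *Let $\tau^2\le\rho\le1$. Let $x,x'\in\mathbb R^{\mathcal S}$ have norms in $[1,2]$ and satisfy $\|x-x'\|\le\rho$. If their sign vectors $y,y'$ differ in $O(\rho m)$ places, then*
$$\Big\|h(x')-h(x)-\frac{\ell'(0)}mB^{\mathsf T}(y'-y)\Big\|_\infty\lesssim\rho\tau.$$

*Proof.* Let $\mathcal F$ be the set where the signs differ. The submatrix on $\mathcal F\times\mathcal S$ has norm $\tilde O(\sqrt{\rho m})$. Since $|\ell'(u)|\le C(1+|u|)$, it follows that
$$\|\nabla_{\mathcal S}f_y(\hat x')-\nabla_{\mathcal S}f_{y'}(\hat x')\|\lesssim\rho.$$
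Put $\Delta=\hat x'-\hat x$. Convexity and (4) give $\langle\nabla f_y(\hat x'),\Delta\rangle\ge\frac{\hat\nu}2\|\Delta\|^2$, while optimality gives $\langle\nabla f_{y'}(\hat x'),\Delta\rangle\le0$. Hence $\|\Delta\|\lesssim\rho$.

The vector to be bounded is $B^{\mathsf T}c/m$, where $c$ has the first form in Lemma 2(c) with $p=\hat x$ and $p'=\hat x'$. We have
$$|c_i|\le C|\langle a_i,\Delta\rangle|+C\,\mathbb 1(i\in\mathcal F)\,|\langle a_i,\hat x\rangle|.$$
On $\mathcal F$ we also have $|\langle a_i,x\rangle|\le|\langle a_i,x-x'\rangle|$. With (4), this yields
$$\|c\|\lesssim\rho\sqrt m+(\tau+\rho)\sqrt{\rho m}\lesssim\rho\sqrt m.$$
Now apply Lemma 2(c). ∎

For $2\le t\le T$, the definitions and (3) give $m\rho_t\lambda_t^2\ge N^{56}$, $\tau/\lambda_t\le N^{-8}$ and $\tau^3\le N^{-10}\epsilon_t$. Therefore
$$\sqrt{\rho_t/m}+1/m+\tau(\rho_t+\tau^2)=O(N^{-8}\epsilon_t).\tag{5}$$
Write $y^{(t)}=\operatorname{sgn}(Ax^{(t)})$.

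**Lemma 4.** *W.h.p., every application of Lemma 1 succeeds, stage $t$ flips $O(\rho_tm)$ signs, and for $2\le t\le T$,*
$$\|d_t\|\lesssim N^{-2}\epsilon_t,\qquad\Big\|\frac1mB^{\mathsf T}(y^{(t)}-y^{(t-1)})-d_t-c_1\epsilon_t\omega_t\Big\|\lesssim N^{-4}\epsilon_t.$$

*Proof.* The controls $\omega_t$ depend on all of $A_{\mathcal S}$, including the blocks $AV_t$ not yet used. To handle this, we fix an arbitrary sequence of controls in $\Omega$ and prove the claims with failure probability $e^{-\Omega(N^2)}$. There are only $e^{O(N\log N)}$ sequences, so a union bound covers the one actually chosen.

*The law of the rows.* With the controls fixed, $z_i=\zeta_t(u_i,b_i)$ for a deterministic function with $|\zeta_t|\le\lambda_t$. The block $AV_t$ is independent of the earlier stages and of the columns outside $\mathcal S$. Apply Lemma 1 conditionally on these. Until it fails, $Ax^{(t)}$ equals the process
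$$u_i^{(t)}=u_i^{(t-1)}+\rho_t\big(\zeta_t(u_i^{(t-1)},b_i)+g_i^{(t)}\big).\tag{6}$$
Here $u_i^{(0)}$ and the $g_i^{(t)}$ are independent standard normals, independent of the columns outside $\mathcal S$. The rows of (6) are i.i.d.

Let $p_t(\cdot\mid b)$ be the conditional density of $u_i^{(t)}$ given $b_i=b$. Let $\bar p_t$ be the centered normal density with variance $1+\rho_1^2+\dots+\rho_t^2$. Then
$$p_t(v\mid b)=\int p_{t-1}(u\mid b)\,\frac1{\rho_t}\,\phi\Big(\frac{v-u}{\rho_t}-\zeta_t(u,b)\Big)\,du.$$
Deleting $\zeta_t$ changes this by at most $C\lambda_t\|p_{t-1}\|_\infty$, and changes its derivative by at most $C\lambda_t\|p_{t-1}\|_\infty/\rho_t$. Convolution does not increase supremum norms, $\lambda_t$ is nondecreasing, and $T=O(1)$. By induction, uniformly in $b$,
$$\|p_t-\bar p_t\|_\infty=O(\lambda_t),\qquad\|p_t'-\bar p_t'\|_\infty=O(\lambda_t/\rho_t).\tag{7}$$

Thus, given $b_i$, a sign flip and the event $|u_i^{(t-1)}|\le\rho_t$ each have probability $O(\rho_t)$. By Chernoff's bound, each occurs in $O(\rho_tm)$ rows, except with probability $2e^{-\rho_tm}$. Then $\|z\|^2=O(s/N^2)\le D/4$ at every stage, so Lemma 1 applies.

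*The means.* Let $t\ge2$, write $u=u_i^{(t-1)}$, and drop the row index. We have
$$\mathbb E[y^{(t)}-y^{(t-1)}\mid u,b]=\Psi(u/\rho_t)+2\phi(u/\rho_t)\zeta_t+O(\zeta_t^2).$$
The function $\Psi$ is odd with Gaussian decay, and $\bar p_{t-1}$ is even. By (7),
$$\big|\mathbb E[\Psi(u/\rho_t)\mid b]\big|=O(\rho_t^2\lambda_{t-1}/\rho_{t-1})=O(N^{-2}\epsilon_t).$$
On $[-\rho_t,\rho_t]$ we have $p_{t-1}=\phi(0)+O(N^{-4})$. Given $b$, the other two terms therefore have mean
$$2\phi(0)(2\Phi(1)-1)\,\epsilon_t\|\omega_t\|\operatorname{sgn}\langle\omega_t,b\rangle+O(N^{-4}\epsilon_t).$$
Multiply by $b$ and take expectations. We have $\|\omega\|\,\mathbb E[b\operatorname{sgn}\langle\omega,b\rangle]=\sqrt{2/\pi}\,\omega$, and $\|\mathbb E[R(b)b]\|\le\sup|R|$ for every bounded function $R$. Both claimed bounds follow for the means of the vectors concerned.

*The fluctuations.* Given $b$, the bounded variables $\Psi(u/\rho_t)$ and $y^{(t)}-y^{(t-1)}$ have absolute mean $O(\rho_t)$. By Bernstein's inequality, each coordinate of the two averages deviates by $O(N\sqrt{\rho_t/m}+N^2/m)$, except with probability $2e^{-N^2}$. By (5), the total deviation is $O(N^{-4}\epsilon_t)$. ∎

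We can now describe the instance that the algorithm returns. Let $f$ be its objective and $\hat x$ its minimizer over the unit ball of $\mathbb R^{\mathcal S}$. Put $G=\nabla f(\hat x)$ and $H=\nabla^2f(\hat x)$, and define
$$\theta=c_2N^{-15}\tau,\qquad c_2=\tfrac2\pi\,\mathbb E\big[|\ell'''(Z)|\,\mathbb 1(Z\in\mathcal I)\big]>0.$$

**Lemma 5.** *The following hold w.h.p.*

*(a) $|G_j+\alpha|\le N^{-40}\tau\tau_0$ for $j\in\mathcal B$, and $|G_j|\lesssim m^{-1/2}$ for $j\notin\mathcal S\cup\mathcal B$.*

*(b) There is $0\le\hat\beta\le C$ such that, for all $j,l\notin\mathcal S$,*
$$|H_{jl}-\hat\beta I_{jl}-\theta M_{jl}|\lesssim N^{-3}\theta,\qquad\|H_{\mathcal S,j}\|\lesssim\tau.$$

*(c) $|\hat x_j|\ge1/(2\sqrt s)$ for $j\in\mathcal S$.*

*Proof.* The final rotation does not affect (a) or (b), so we ignore it there.

(a) Since $B$ is independent of $A_{\mathcal S}$, the entries of $h(x^{(0)})$ are $\tilde O(m^{-1/2})$. The function $q$ is even, so in (6) the average $B^{\mathsf T}(y^{(1)}-y^{(0)})/m$ has mean zero and obeys the same bound. Lemma 3 then gives
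$$\|h(x^{(1)})+\alpha\mathbf 1\|\lesssim\sqrt N\rho_1\tau=N^{-3/2}\epsilon_2.$$
This is the case $t=2$ of
$$\|h(x^{(t-1)})+\alpha\mathbf 1\|\le\epsilon_t/N.\tag{8}$$

Suppose that (8) holds for some $t\le T$. The target in line 3 has norm $o(1)$, so a suitable $\omega_t$ exists. Combine Lemma 3 for $\rho=\rho_t+\tau^2$ with Lemma 4 and (5). This gives
$$\|h(x^{(t)})+\alpha\mathbf 1\|\lesssim N^{-4}\epsilon_t\le N^{-2}\epsilon_{t+1}.$$
So (8) holds up to $t=T+1$, which proves the first claim. The second holds because the labels and $\hat x$ are independent of the columns outside $\mathcal S\cup\mathcal B$.

(b) For $u\in\mathcal I$ and real $g,r$,
$$\ell''(|u+\rho_1g+r|)-\ell''(|u+\rho_1g|)=r\ell'''(u)+O\big(|r|(\rho_1|g|+|r|)\big).$$
This is Taylor's theorem when both arguments are positive. Otherwise $\rho_1|g|+|r|\ge\min\mathcal I$, and it follows from the bound on $\ell'''$.

Take $r=\rho_1\zeta_1$ in (6). The unperturbed term is independent of the columns outside $\mathcal S$, and
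$$\mathbb E\big[q(b_i)(a_{ij}a_{il}-I_{jl})\big]=\frac{2}{\pi N^2}M_{jl}.$$
Bernstein's inequality therefore gives
$$\frac1m\sum_i\ell''(|u_i^{(1)}|)(a_{ij}a_{il}-I_{jl})=\theta M_{jl}+\tilde O(\rho_1^2\tau+m^{-1/2}).$$

The final signal is within $O(\rho_2)$ of $x^{(1)}$ and within $\tilde O(\tau)$ of $\hat x$. Replacing the weights above by $\ell''(y_i\langle a_i,\hat x\rangle)$ thus changes them by $\tilde O(\rho_2\sqrt m)$ in norm. By Lemma 2(c), the average changes by $\tilde O(\rho_2\tau)=\tilde O(N^{-3}\theta)$. Take $\hat\beta$ to be the mean of the new weights. The bound on $H_{\mathcal S,j}$ is the third case of Lemma 2(c).

(c) We have $\|\hat x-x^{(0)}\|\lesssim\rho_1$. After the rotation, the component of $\hat x$ orthogonal to $x^{(0)}$ has a uniformly random direction. Its entries are therefore $\tilde O(\rho_1/\sqrt s)$. ∎

**Proof of Theorem 1.** The returned matrix is Gaussian because $O$ is independent of $A$. Write a solution of (2) as $x=\hat x+\Delta+w$, with $\Delta\in\mathbb R^{\mathcal S}$ and $w$ supported outside $\mathcal S$. Feasibility gives
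$$-2\langle\hat x,\Delta\rangle\ge\|\Delta\|^2+\|w\|^2.\tag{9}$$

*The solution uses all of $\mathcal S$.* By convexity, (4) and (9),
$$0\ge f(x)-f(\hat x)\ge\tfrac{\hat\nu}2\big(\|\Delta\|^2+\|w\|^2\big)+\langle G,w\rangle.$$
Suppose that $x$ vanishes on $p$ coordinates of $\mathcal S$. Then $\|\Delta\|^2\ge p/(4s)$ and $\|w\|_0\le k+p$. Completing the square in $w$ gives
$$p/s\lesssim N\alpha^2+(k+p)/m,$$
and (3) forces $p=0$. Thus $w$ is $k$-sparse. The same inequality gives $\|w\|\lesssim\sqrt N\alpha$, and hence $\|w\|_1\lesssim N\alpha$.

*Reduction to a quadratic.* Put $\kappa=\hat\nu+\hat\beta$ and
$$Q(w)=\langle G,w\rangle+\tfrac\kappa2\|w\|^2+\tfrac\theta2w^{\mathsf T}Mw.$$
Let $w'$ be any $k$-sparse vector outside $\mathcal S$ with $\|w'\|_1\lesssim N\alpha$. Then $|\langle a_i,w'\rangle|\lesssim N\alpha$. Taylor's theorem and Lemma 5(b) give
$$f(\hat x+w')-f(\hat x)+\tfrac{\hat\nu}2\|w'\|^2=Q(w')+\tilde O(\theta\alpha^2/N+N^3\alpha^3),$$
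$$\|\nabla_{\mathcal S}f(\hat x+w')+\hat\nu\hat x\|\lesssim\tau N\alpha+N^2\alpha^2\lesssim\tau N\alpha.$$
The first error and the square of the second are both $o(\theta\alpha^2)$. Convexity at $\hat x+w$ and (9) now yield
$$f(x)\ge f(\hat x+w)+\tfrac{\hat\nu}2\big(\|w\|^2+\|\Delta\|^2\big)-\tilde O(\tau N\alpha)\|\Delta\|\ge f(\hat x)+Q(w)-o(\theta\alpha^2).$$
In the other direction, the point $\sqrt{1-\|w'\|^2}\,\hat x+w'$ is feasible. Expanding around $\hat x+w'$ shows that its value is $f(\hat x)+Q(w')+o(\theta\alpha^2)$. Therefore
$$Q(w)\le Q(w')+o(\theta\alpha^2).\tag{10}$$

*Reading off the subset.* For a $k$-subset $\mathcal K'\subseteq\mathcal B$ spanning $e(\mathcal K')$ edges, Lemma 5(a) gives
$$Q\big(\tfrac\alpha\kappa\mathbf 1_{\mathcal K'}\big)=-\frac{k\alpha^2}{2\kappa}+\frac{\theta\alpha^2}{\kappa^2}\,e(\mathcal K')+o(\theta\alpha^2).\tag{11}$$
Let $\mathcal K=\operatorname{supp}(w)\cap\mathcal B$. Since $m^{-1/2}\le N^{-30}\alpha$,
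$$Q(w)=\frac\kappa2\big\|w-\tfrac\alpha\kappa\mathbf 1_{\mathcal K}\big\|^2-\frac{|\mathcal K|\alpha^2}{2\kappa}+\tilde O(N^{-29}\alpha^2).$$
By (10) and (11), we get $|\mathcal K|=k$ and $\|w-\frac\alpha\kappa\mathbf 1_{\mathcal K}\|\lesssim N^{-14}\alpha$. In particular, $w$ is supported on $\mathcal K$ and its entries there are at least $c\alpha$.

The sharper bound on $G$ over $\mathcal B$ now applies to $w$, and $w^{\mathsf T}Mw=2(\alpha/\kappa)^2e(\mathcal K)+o(\alpha^2)$. So $Q(w)$ is at least the right side of (11) with $\mathcal K'=\mathcal K$. By (10), $e(\mathcal K)\le e(\mathcal K')+o(1)$ for every $\mathcal K'$. Both counts are integers, so $\mathcal K$ is optimal. ∎

**Proof of Theorem 2.** Run Algorithm 1, and give the solver the returned matrix and the signs of the returned signal. The matrix is Gaussian, so with probability at least $\gamma/2-o(1)$ the solver succeeds and the conclusion of Theorem 1 holds. Since $s^{-\gamma}\tau_0\le N^{-30}\alpha$, the $k$ largest entries of the output on $\mathcal B$ then identify $\mathcal K$. The support of a solution does so as well. Accept if this set is independent. We never accept a no-instance, and repetition amplifies the success probability.

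Finite precision suffices. Polynomially many digits of the random variables can be sampled with exponentially small error. Line 3 needs its target only to inverse polynomial accuracy, and any permitted rounding is covered by Lemma 4. The signs and indicators compare variables of polynomially bounded density with fixed thresholds. By a union bound over the controls, w.h.p. all these comparisons have margin at least $2^{-m}$. So polynomially many bits reproduce the labels exactly. ∎

## Appendix B: On the Plan–Vershynin Estimate

**Proof of Theorem 3.** (a) Apply Lemma 2(b) to $\ell$ and to the linear loss. Both minimizers are within $\tilde O(\tau)$ of $x^\star$.

(b) Conditioning on $Ax^\star$ gives
$$\nabla f_y(x^\star)=-\nu'x^\star-\sigma g.$$
Here $g\sim\mathcal N(0,I_n)$ is independent of $\sigma$, and w.h.p. $\sigma=\Theta(m^{-1/2})$ and $\nu'=\nu+\tilde O(m^{-1/2})$. Put $z=(\nu+\beta)x^\star+\sigma g$.

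The Hessian at $x^\star$ has mean $\beta I+\beta'x^\star x^{\star\mathsf T}$ for a constant $\beta'$, and its entries deviate by $\tilde O(m^{-1/2})$. Let $x$ be a unit $s$-sparse vector with $\Delta=x-x^\star$ of norm $\tilde O(\tau)$. Then $|\langle a_i,\Delta\rangle|\lesssim\sqrt s\,\tau$. Along the segment from $x^\star$ to $x$, the Hessian on any $3s$ coordinates is therefore within $\tilde O(\sqrt s\,\tau)$ of that mean. Using $\langle x^\star,\Delta\rangle=-\frac12\|\Delta\|^2$, we obtain
$$f_y(x)-f_y(x^\star)=\langle z,x^\star-x\rangle+\tilde O(\sqrt s\,\tau^3),\tag{12}$$
$$\big|(\beta x-\nabla f_y(x))_j-z_j\big|\lesssim\sqrt s\,\tau^2+m^{-1/2}|z_j|.\tag{13}$$

Let $r\ge r'$ be the $s$-th and $(s+1)$-th largest values of $|z_j|$. W.h.p. $r'\le\sigma\log m$ because $x^\star$ is $s$-sparse, and $r\ge\sigma/10$ because $n\ge2s$.

To bound the gap, condition on $\sigma$ and let $r_j$ be the $s$-th largest magnitude among the coordinates other than $j$. The hazard rate of $|z_j|/\sigma$ at $u$ is at most $2(1+u)$. Hence, for $\delta\le1$,
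$$\Pr\{r-r'\le\delta\sigma,\ r'\le\sigma\log m\}\lesssim\delta\sum_j\Pr\{|z_j|\ge r_j\}=\delta s.$$
So w.h.p. $r-r'\ge\sigma s^{-1.1}$. Since $m\ge s^7$, (13) shows that $[\beta x_{\rm PV}-\nabla f_y(x_{\rm PV})]_s$ and $[z]_s$ have the same support.

Every solution of (2) is within $\tilde O(\tau)$ of $x^\star$, and has unit norm by the argument for (4). The vector $[z]_s/\|[z]_s\|$ is also within $\tilde O(\tau)$ of $x^\star$, and it maximizes $\langle z,x\rangle$ over the feasible set. Any other support loses at least
$$c(r^2-r'^2)\ge c's^{-1.1}/m$$
in this inner product. The error in (12) is only $\tilde O(s^{-1.5}/m)$, so every solution has the support of $[z]_s$. ∎
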